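\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\St}{St}

\begin{document}

\title[Compact models for ReLU networks]{A short construction of compact models for sublevel sets of ReLU neural network functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Grigsby--Lindsey--Masden. If $F$ is linear on the cells of a polyhedral complex and no flat cell has its value in $[a,b]$, then the complex deformation retracts, preserving the levels in $[a,b]$, onto a polytopal complex that is a PL product over $[a,b]$. Our polytopal complex is the intersection with a large box, and our retraction is a single weighted average. We also prove directly, in one paragraph, that the homotopy type of the sublevel sets is constant on $[a,b]$.
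\end{abstract}

\maketitle

\section{Introduction}

A feedforward ReLU neural network computes a finite piecewise linear (PL) function $F:\RR^n\to\RR$, and every finite PL function arises in this way \cite{ABMM}. Since the work of Bianchini--Scarselli \cite{BS}, the topology of the sublevel sets $F^{-1}(-\infty,t]$ has been used to measure how complicated a network is.

For a proper smooth function, Morse theory confines the changes in this topology to the critical values. In the PL setting the role of the critical points passes to the \emph{flat} cells, those on which $F$ is constant. When all cells are bounded, the corresponding statement is a basic fact of PL Morse theory \cite{BB,Grunert,GKR}. However, the polyhedral complex of a network fills $\RR^n$, and $F$ need not be proper. The central result of Grigsby--Lindsey--Masden \cite{GLM} overcomes this with a compact model that is compatible with $F$ (see Section~\ref{s:prelim} for the terminology):

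\begin{theorem}[{\cite[Thm.~3]{GLM}}]\label{t:retraction}
Suppose that $F:|\cC|\to\RR$ is linear on the cells of a polyhedral complex $\cC$ in $\RR^n$, and that no flat cell of $\cC$ has its value in $[a,b]$. Then $|\cC|$ admits a strong deformation retraction, with final map $\Phi$, onto the underlying set of a polytopal complex $\cD$, such that for every $c\in[a,b]$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item\label{i:cell} $\Phi$ maps each cell of $\cC$ onto a cell of $\cD$, and so induces a cellular map $\cC\to\cD$ respecting the face relation;
\item\label{i:level} $F(\Phi(x))=F(x)$ whenever $F(x)\in[a,b]$;
\item\label{i:sub} $\Phi(|\cC_{F\le c}|)=|\cD_{F\le c}|$ and $\Phi(|\cC_{F\ge c}|)=|\cD_{F\ge c}|$;
\item\label{i:iso} there is an $F$-level-preserving PL isotopy
\[\phi:|\cD_{F=c}|\times[a,b]\to|\cD_{F\in[a,b]}|.\]
\end{enumerate}
\end{theorem}

Its main application is the following statement, whose case $|\cC|=\RR^n$ gives \cite[Thm.~1]{GLM}:

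\begin{theorem}[{\cite[Thm.~4]{GLM}}]\label{t:homotopy}
Under the hypotheses of Theorem~\ref{t:retraction}, the inclusions $|\cC_{F\le a}|\subseteq|\cC_{F\le c}|$ and $|\cC_{F\ge b}|\subseteq|\cC_{F\ge c}|$ are homotopy equivalences for every $c\in[a,b]$.
\end{theorem}

The proof in \cite[Sec.~5]{GLM}, the only proof of Theorem~\ref{t:retraction} that we know of, takes about eighteen pages. It writes each pointed cell as a polytope plus a recession cone and defines a retraction by a constrained nearest-point problem. It then shows that the solution is continuous and compatible with faces, reduces unpointed complexes to pointed ones, and quotes a lemma of Grunert \cite{Grunert} for \ref{i:iso}. Other compact models are known if one asks for no control on levels. Grigoriev--Vorobjov \cite[Thm.~4.1]{GV} factor out lines and truncate by a large polytope, while Ergen--Grillo \cite{EG} and Wang \cite[Cor.~2.17]{Wang} remove the unbounded cells of a pointed complex one at a time.

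We show that in Theorem~\ref{t:retraction} one may take $\cD$ to be the intersection of $\cC$ with the box
\[Q_R:=[-R,R]\times[-R^2,R^2]\times\cdots\times[-R^n,R^n]\]
for any sufficiently large $R$. The main observation is that the requirement ``stay in your cell and at your level'' is convex, and that near any given point it can be met by a map with bounded image. A partition of unity therefore gives a bounded map $g$ that meets it everywhere, and a weighted average of $x$ and $g(x)$ is the desired retraction. The unequal sides of the box push the values of the new vertices out of $[a,b]$, which is what \ref{i:iso} needs. The argument takes about two pages, including a proof of Grunert's lemma. It uses no recession cones, no continuity estimates, and no distinction between pointed and unpointed cells.

The individual tools are classical. Patching convex conditions by a partition of unity is the mechanism of Michael's selection theorem \cite{Michael}. It also underlies the nerve theorem for closed convex covers \cite[Sec.~3]{BKRR}, which together with Lemma~\ref{l:types} would give another proof of Theorem~\ref{t:homotopy}. Successive powers of one parameter are the usual device against degeneracy in linear programming \cite{Charnes}. Lemma~\ref{l:isotopy} is Grunert's, and our proof of it follows the outline in \cite[Sec.~5]{GKR}, with derived subdivisions as the triangulations. Our contribution is to combine these tools into a direct construction of $\cD$ and $\Phi$.

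Section~\ref{s:prelim} fixes the notation and sorts the cells into three types. Section~\ref{s:proof} proves both theorems.

\tableofcontents

\section{Preliminaries}\label{s:prelim}

\subsection{Polyhedral complexes}

A \emph{polyhedral set} is the solution set in $\RR^n$ of finitely many weak affine inequalities. It is a \emph{polytope} if it is bounded. A \emph{polyhedral complex} $\cC$ is a finite collection of polyhedral sets, closed under taking faces, any two of which meet in a common (possibly empty) face. Its nonempty members are its \emph{cells}, its $0$-dimensional cells are its \emph{vertices}, and the union of its cells is $|\cC|$. It is \emph{polytopal} if its cells are polytopes. A function $F:|\cC|\to\RR$ is \emph{linear on cells} if its restriction to each cell is affine. Such a function is continuous.

We use three standard constructions of polyhedral complexes. In each, $C$ ranges over $\cC$.
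\begin{itemize}
\item For a polytope $Q$, the complex $\cC\cap Q$ consists of the sets $C\cap G$ with $G$ a face of $Q$.
\item For a closed interval $I\subseteq\RR$, the \emph{level set complex} $\cC_{F\in I}$ consists of the sets $C\cap F^{-1}(J)$ with $J$ a face of $I$. When $I$ is a point or a half-line we write $\cC_{F=c}$, $\cC_{F\le c}$ or $\cC_{F\ge c}$.
\item The complex $\cC\times[a,b]$ consists of the sets $C\times J$ with $J$ a face of $[a,b]$.
\end{itemize}

We also use three textbook facts; see \cite[Ch.~7--8]{Schrijver} for the first two and \cite[Ch.~2]{RS} for the third.
\begin{enumerate}[label=(P\arabic*)]
\item\label{p:carrier} Each $x\in|\cC|$ lies in the relative interior of exactly one cell, denoted $C_x$. This cell is a face of every cell containing $x$.
\item\label{p:lp} An affine function that is bounded above (resp.\ below) on a nonempty polyhedral set attains its maximum (resp.\ minimum), and the set where it does so is a face.
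\item\label{p:derived} Choose a point in the relative interior of each cell of a polytopal complex. The points chosen along a chain $C_0\subsetneq\cdots\subsetneq C_k$ of cells span a $k$-simplex, and these simplices triangulate the complex. The triangulation is called a \emph{derived subdivision}.
\end{enumerate}

The \emph{open star} of a cell $C$ is
\[\St(C):=\{x\in|\cC| : C\subseteq C_x\}.\]
It is open in $|\cC|$, because by \ref{p:carrier} its complement is the union of the finitely many cells that do not contain $C$.

\subsection{Flat cells and transversal intervals}

\begin{definition}
Let $F$ be linear on the cells of $\cC$ and let $a\le b$. A cell is \emph{flat} if $F$ is constant on it. The interval $[a,b]$ is \emph{transversal} if it contains the value of no flat cell. For $c\in[a,b]$, an \emph{$F$-level-preserving PL isotopy} is a PL homeomorphism
\[\phi:|\cC_{F=c}|\times[a,b]\to|\cC_{F\in[a,b]}|\qquad\text{with}\qquad F(\phi(x,t))=t.\]
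\end{definition}

Such a $\phi$ restricts to a PL homeomorphism $|\cC_{F=c}|\times\{t\}\to|\cC_{F=t}|$ for each $t$, so this is the notion of isotopy used in \cite{GLM,Grunert}.

\begin{lemma}\label{l:types}
If $[a,b]$ is transversal, then each cell $C$ is of exactly one of the following types:
\begin{itemize}
\item \emph{low:} $F<a$ on $C$;
\item \emph{high:} $F>b$ on $C$;
\item \emph{crossing:} there is an affine map $\gamma_C:[a,b]\to\relint C$ with $F(\gamma_C(t))=t$.
\end{itemize}
\end{lemma}

\begin{proof}
By \ref{p:lp}, each finite endpoint of the interval $F(C)$ is the value of a flat face of $C$, so it lies outside $[a,b]$. If $C$ is neither low nor high, then $F(C)$ meets $[a,b]$, and hence contains $[a,b]$ in its interior. Since $\relint C$ is dense in $C$, there are $u,v\in\relint C$ with $F(u)<a$ and $F(v)>b$. Parametrize the segment from $u$ to $v$ by the value of $F$, and restrict to $[a,b]$.
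\end{proof}

\section{A polyhedral complex retracts along its levels into a large box}\label{s:proof}

This section proves Theorems~\ref{t:retraction} and~\ref{t:homotopy}. Throughout, $\cC$, $F$ and the transversal interval $[a,b]$ are as in those theorems, and $X:=|\cC|$. Subsections~\ref{ss:g}, \ref{ss:box} and~\ref{ss:iso} contain one lemma each and are independent of one another. Subsection~\ref{ss:end} assembles them.

\subsection{A bounded map that preserves cells and levels}\label{ss:g}

A point $x\in X$ will be allowed to move within the set
\[
T(x):=\begin{cases}
\{y\in C_x: F(y)\le a\} & \text{if } F(x)<a,\\
\{y\in C_x: F(y)=F(x)\} & \text{if } a\le F(x)\le b,\\
\{y\in C_x: F(y)\ge b\} & \text{if } F(x)>b.
\end{cases}
\]
This set contains $x$, and it is convex because $F$ is affine on $C_x$.

\begin{lemma}\label{l:g}
There is a continuous map $g:X\to X$ with bounded image such that $g(x)\in T(x)$ for all $x\in X$.
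\end{lemma}

\begin{proof}
Let $f(x)$ be the point of $[a,b]$ nearest to $F(x)$. For each cell $C$, define an open set $U_C\subseteq X$ and a bounded continuous map $g_C:X\to C$ according to the type of $C$ in Lemma~\ref{l:types}:
\[
\begin{array}{lll}
C\text{ low:} & U_C:=\St(C)\cap\{F<a\},\quad & g_C\text{ any constant map to }C;\\[2pt]
C\text{ high:} & U_C:=\St(C)\cap\{F>b\}, & g_C\text{ any constant map to }C;\\[2pt]
C\text{ crossing:}\quad & U_C:=\St(C), & g_C:=\gamma_C\circ f.
\end{array}
\]
Let $x\in U_C$. Then $g_C(x)\in C\subseteq C_x$. Moreover, $F(x)$ and $F(g_C(x))$ are both less than $a$ in the first case and both greater than $b$ in the second, while $F(g_C(x))=f(x)$ in the third. In every case $g_C(x)\in T(x)$.

The finitely many sets $U_C$ cover $X$, since $x\in U_{C_x}$. Let $(\lambda_C)$ be a continuous partition of unity subordinate to this cover, and put
\[g(x):=\sum_C\lambda_C(x)\,g_C(x).\]
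Then $g$ is continuous and bounded, and $g(x)$ is a convex combination of points of $T(x)$.
\end{proof}

\subsection{The vertices of the truncated complex}\label{ss:box}

\begin{lemma}\label{l:box}
For all sufficiently large $R$, no vertex of $\cC\cap Q_R$ has its $F$-value in $[a,b]$.
\end{lemma}

\begin{proof}
Call a pair $(C,I)$, with $C$ a cell of $\cC$ and $I\subseteq\{1,\dots,n\}$, \emph{admissible} if the projection $x\mapsto(x_i)_{i\in I}$ is injective on the affine hull $\aff(C)$. For such a pair, $F|_C$ is an affine function of these coordinates. Fix, independently of $R$, an expression
\[F(x)=\beta+\sum_{i\in I}\alpha_ix_i\qquad(x\in C).\]
Taking all admissible pairs and all choices of signs, we obtain finitely many polynomials
\begin{equation}\label{eq:poly}
\beta+\sum_{i\in I}\pm\alpha_iR^i
\end{equation}
in $R$. If one of them is constant, then all its $\alpha_i$ vanish, so its cell $C$ is flat and $\beta\notin[a,b]$. The others tend to $\pm\infty$. Hence for large $R$ none of them takes a value in $[a,b]$.

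Now let $v$ be a vertex of $\cC\cap Q_R$, and put $I:=\{i:|v_i|=R^i\}$. If $(C_v,I)$ were not admissible, there would be a vector $w\ne0$ parallel to $\aff(C_v)$ with $w_i=0$ for all $i\in I$. Both points $v\pm\epsilon w$ would then lie in $C_v\cap Q_R$ for small $\epsilon>0$. This is impossible, since $\{v\}$ is a face of the cell $C_v\cap Q_R$. So $(C_v,I)$ is admissible, and $F(v)$ is one of the values \eqref{eq:poly}.
\end{proof}

\begin{remark}
The lemma fails for cubes. If $\cC$ has the single cell $\RR^2$ and $F(x)=x_1-x_2$, then every interval is transversal, but $F$ vanishes at a vertex of $[-R,R]^2$ for every $R$.
\end{remark}

\subsection{The isotopy of a polytopal complex}\label{ss:iso}

\begin{lemma}[Grunert, {\cite[Lem.~4.13]{Grunert}}]\label{l:isotopy}
Let $F$ be linear on the cells of a polytopal complex $\cD$, no vertex of which has its value in $[a,b]$. Then for each $c\in[a,b]$ there is an $F$-level-preserving PL isotopy $\phi:|\cD_{F=c}|\times[a,b]\to|\cD_{F\in[a,b]}|$.
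\end{lemma}

\begin{proof}
Every flat cell of $\cD$ has a vertex, so $[a,b]$ is transversal and Lemma~\ref{l:types} applies to $\cD$. Let $E$ range over the crossing cells of $\cD$ and $J$ over the nonempty faces of $[a,b]$, and let $m_J$ be the midpoint of $J$. The cells of $\cD_{F=c}\times[a,b]$ and of $\cD_{F\in[a,b]}$ are, respectively,
\[\bigl(E\cap F^{-1}(c)\bigr)\times J\qquad\text{and}\qquad E\cap F^{-1}(J).\]
In these cells mark the points
\begin{equation}\label{eq:marks}
(\gamma_E(c),m_J)\qquad\text{and}\qquad\gamma_E(m_J).
\end{equation}
They are relative interior points, because $\gamma_E$ takes values in $\relint E$ and $m_J\in\relint J$.

In either complex, the cell labeled $(E,J)$ lies in the cell labeled $(E',J')$ if and only if $E\subseteq E'$ and $J\subseteq J'$. Indeed, if the second cell contains the marked point of the first, then $E'$ meets $\relint E$ and $J'$ meets $\relint J$, so \ref{p:carrier} gives both inclusions. The converse is clear.

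By \ref{p:derived}, matching the points \eqref{eq:marks} therefore defines a simplicial isomorphism $\phi$ between derived subdivisions of the two complexes. The functions $(x,t)\mapsto F(\phi(x,t))$ and $(x,t)\mapsto t$ are affine on each simplex, and both equal $m_J$ at the vertex $(\gamma_E(c),m_J)$. Hence they coincide.
\end{proof}

\subsection{Proofs of Theorems~\ref{t:retraction} and~\ref{t:homotopy}}\label{ss:end}

We can now write down the retraction.

\begin{proof}[Proof of Theorem~\ref{t:retraction}]
The box $Q_R$ is the unit ball of the norm $\|x\|:=\max_i|x_i|/R^i$. Take $g$ from Lemma~\ref{l:g}. Take $R$ so large that $\|g(x)\|\le\frac12$ for all $x\in X$ and the conclusion of Lemma~\ref{l:box} holds. Put $\cD:=\cC\cap Q_R$. Then \ref{i:iso} follows from Lemma~\ref{l:isotopy}.

For $x\in X$ and $s\in[0,1]$, define
\[
e(x):=2\max\{0,\|x\|-1\},\qquad
\Phi_s(x):=\frac{x+s\,e(x)\,g(x)}{1+s\,e(x)},\qquad \Phi:=\Phi_1 .
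\]
The map $(x,s)\mapsto\Phi_s(x)$ is continuous, and $\Phi_s(x)\in T(x)\subseteq X$ by convexity. Clearly $\Phi_0$ is the identity. Every $\Phi_s$ fixes $|\cD|=X\cap Q_R$ pointwise, since $e$ vanishes there. As $\|x\|\le1+\frac12e(x)$, we also have
\[
\|\Phi(x)\|\le\frac{1+\frac12e(x)+\frac12e(x)}{1+e(x)}=1 .
\]
So $(\Phi_s)$ is a strong deformation retraction of $X$ onto $|\cD|$.

The relation $\Phi(x)\in T(x)$ gives \ref{i:level}. It also shows that $\Phi(A)\subseteq A$ whenever $A$ is a cell of $\cC$ or one of the sets $|\cC_{F\le c}|$, $|\cC_{F\ge c}|$ with $c\in[a,b]$. Since $\Phi$ is a retraction onto $X\cap Q_R$, it follows that $\Phi(A)=A\cap Q_R$ for each such $A$. This proves \ref{i:cell} and \ref{i:sub}, the cellular map being $C\mapsto C\cap Q_R$.
\end{proof}

The same averaging proves Theorem~\ref{t:homotopy} from Lemma~\ref{l:types} alone, with no compact model.

\begin{proof}[Proof of Theorem~\ref{t:homotopy}]
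Let $Y:=|\cC_{F\le c}|$. A cell $C$ that meets $Y$ is not high, so by Lemma~\ref{l:types} it contains a point $p_C$ with $F(p_C)\le a$. The open stars of these cells cover $Y$. Let $(\mu_C)$ be a subordinate partition of unity on $Y$, and put
\[r(x):=\sum_C\mu_C(x)\,p_C .\]
Each $p_C$ with $\mu_C(x)>0$ lies in $C_x$, so $r(x)\in C_x$ and $F(r(x))\le a$. The segment from $x$ to $r(x)$ thus lies in $C_x$, and $F\le\max\{F(x),a\}$ along it. Hence the straight-line homotopy from the identity to $r$ keeps each of $Y$ and $|\cC_{F\le a}|$ inside itself. It follows that $r:Y\to|\cC_{F\le a}|$ is a homotopy inverse of the inclusion. For superlevel sets, apply this to $-F$ and $[-b,-a]$.
\end{proof}

\begin{remark}
For connected $\cC$, Grigsby--Lindsey--Masden also retract $X$, with no condition on levels, onto a canonical polytopal complex $\mathcal{K}(\cC)$. Neither theorem above requires this, but it follows from the standard cell-by-cell extension argument.

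Let $V\subseteq X$ be a finite set that meets every cell, and put $K_C:=\conv(V\cap C)$. If $C'$ is a face of $C$, then $K_C\cap C'=K_{C'}$. We construct compatible retractions $\rho:C\to K_C$ by induction on $\dim C$. The maps already defined on the proper faces of $C$ agree with the identity of $K_C$ where they overlap. Extend the union of these maps to a map $C\to\RR^n$ by Tietze's theorem, and compose with the nearest-point projection to $K_C$. The straight-line homotopy from the identity to $\rho$ is then a strong deformation retraction of $X$ onto $\bigcup_CK_C$. When $V$ is the vertex set of the essentialization of $\cC$, this union is the set $|\mathcal{K}(\cC)|$ defined in \cite[Sec.~5.3]{GLM}.
\end{remark}

\end{document}
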